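# The Cost of Universality in Productive Corecursion: A Tight Trade-off for Stream Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Komendantskaya and Li guarantee productivity for logic programs that are observationally productive and universal, that is, free of existential variables. They suggest reaching other programs by eliminating these variables. We show that elimination, even when partial, cannot always preserve efficiency.

Our example is a server that permutes a stream of distinct variables in blocks of length $m$. Suppose that every goal has at most $h<m$ variables hidden from the two streams, and that at most $b\ge 2m$ stream cells ever wait to be matched. For every fixed program, all large $m$ and almost all permutations, a derivation then needs
$$\Omega\Big(1+\frac mb\log\frac m{h+1}\Big)$$
resolution steps per item. The bound allows any initial goal and any selection rule, and charges nothing for unification. One observationally productive program with one existential variable, given suitable ground data in its query, attains the bound for all these $m$, $h$ and $b$. Its universal part attains it for $h=0$.

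## 1 Motivation

A perpetual logic program is judged by the infinite term that its partial answers approach. Such a term is said to be *computed at infinity* (van Emden and Nait Abdallah 1985; Lloyd 1987).

**Example 1.1 (A server that copies).** Take the program

```
0. copy([X|I],[X|O]) ← copy(I,O)
```

The query `copy(I,O)` computes `copy([X1,X2,…],[X1,X2,…])` at infinity. The shared variables say that every item received is sent back, whatever it is.

An infinite derivation need not build an infinite term. Komendantskaya and Li (2017) extend computations at infinity to non-ground terms like the one above. They show that every infinite fair derivation builds an infinite term if the program meets two conditions. It must be *observationally productive*, meaning that resolution by matching alone always terminates. It must also be *universal*, meaning that every variable of a clause body occurs in the head. A variable that violates the second condition is called *existential*.

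As they point out, universality rules out some good programs.

**Example 1.2 (Fibonacci numbers).** In their program

```
0. add(0,Y,Y) ←
1. add(s(X),Y,s(Z)) ← add(X,Y,Z)
2. fibs(X,Y,[X|S]) ← add(X,Y,Z), fibs(Y,Z,S)
```

the variable `Z` of clause 2 is existential. Under left-to-right selection, each goal derived from `fibs(0,s(0),F)` has at most one variable that is absent from the partial answer.

One remedy they propose is to transform programs into universal form, using methods such as those of Proietti and Pettorossi (1995). They warn that this may change the coinductive models. This paper exhibits an obstacle that remains even when the computed terms are preserved exactly: the transformed server may be unable to keep pace with the original.

## 2 The Results, by Means of an Example

Let the server of Example 1.1 reorder its items. Fix a permutation $\pi$ of $\{1,\dots,m\}$ and extend it to all positive integers by $\pi(qm+j)=qm+\pi(j)$ for $1\le j\le m$. The sets $\{qm+1,\dots,qm+m\}$ are called *blocks*. The input and output streams should converge to
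$$t_\pi=\big\langle\,[X_1,X_2,X_3,\dots],\ [X_{\pi(1)},X_{\pi(2)},X_{\pi(3)},\dots]\,\big\rangle .$$
This is the problem of Pippenger (1997), written as an infinite term. A single program has to serve all $m$ and $\pi$, although its query may depend on them.

**Example 2.1 (Permuting through channels).** The following clauses adapt a lazy functional program of Bird, Jones and de Moor (1997). They deal a stream, in rotation, into several substreams.

```
0. deal([[X|V]|Vs],R,[X|S]) ← deal(Vs,[V|R],S)
1. deal([],R,S) ← turn(R,[],S)
2. turn([V|R],Vs,S) ← turn(R,[V|Vs],S)
3. turn([],[V|Vs],S) ← deal([V|Vs],[],S)
```

Start from the goal
$$\mathtt{deal}([V_1,\dots,V_m],[\,],I),\quad \mathtt{deal}([V_{\pi(1)},\dots,V_{\pi(m)}],[\,],O),$$
and let the two atoms take turns, one block at a time. Then $\langle I,O\rangle$ converges to $t_\pi$ at $4m+4$ steps per block.

The channels $V_1,\dots,V_m$ occur in neither stream. We call such variables *hidden*. If $I$ and $O$ are the only variables of the query, hidden variables can arise only from existential ones. There are three natural ways to economise on them.

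*Case 1. Use no channels.* Store each block in a balanced tree and look up each output item. This takes about $\log m$ steps per item.

*Case 2. Use fewer channels.* Send a tree of $m/h$ items through each of $h$ channels. This takes about $1+\log(m/h)$ steps per item.

*Case 3. Let work accumulate.* Collect $K$ blocks and permute them together. This divides the cost of the look-ups by $K$, but leaves a *backlog* of about $Km$ unmatched cells.

*Can any program do better, given the full power of unification and complete freedom in choosing atoms and clauses?*

We show that none can, except by a constant factor. For $0\le h<m$ and $b\ge 2m$, put
$$f(m,h,b)=1+\frac mb\log\frac m{h+1}.$$

*(1) For every fixed program, all large $m$ and almost all $\pi$, computing $t_\pi$ with at most $h$ hidden variables and backlog at most $b$ takes $\Omega(f(m,h,b))$ steps per item* (Theorem 4.1).

*(2) One observationally productive program, with a suitable query, achieves $O(f(m,h,b))$ for all $\pi$, $h$ and $b$. For $h=0$ it can be taken to be universal* (Theorem 5.1).

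On this problem, universality therefore costs a factor $\log m$ in the product of steps per item and backlog. Allowing $m^{0.99}$ hidden variables recovers only a constant factor.

Section 3 defines the measures. Section 4 gives the lower bound, Section 5 gives the matching programs, and Section 6 discusses limitations and earlier work. Full proofs are in Appendix A.

## 3 Background: Computations at Infinity and Their Cost

A *program* is a finite set of definite clauses, and a *goal* is a finite list of finite atoms. An SLD-derivation $G_0\leadsto G_1\leadsto\cdots$ may select any atom and any applicable clause at each step. Clauses are standardised apart. The most general unifiers (mgus) $\theta_1,\theta_2,\dots$ are idempotent and mention only variables of the atoms being unified. A derivation is *fair* if every atom, or an instance of it, is eventually selected.

A *rewriting step* is a resolution step in which the selected atom is an instance of the clause head. A program is observationally productive if it admits no infinite sequence of rewriting steps. A sequence of terms *converges* to $t$ if, for each depth, all but finitely many of its members agree with $t$ up to that depth. Logarithms are binary unless a base is shown.

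**Definition 3.1 (Partial answers and hidden variables).** Fix two variables $I,O$ of $G_0$. The *partial answer* at time $k$ is $a_k=\theta_k\cdots\theta_1(\langle I,O\rangle)$. A variable of $G_k$ is *hidden* if it does not occur in $a_k$. An infinite fair derivation *computes* $t_\pi$ if its partial answers converge to a variant of $t_\pi$.

**Lemma 3.1 (Shape of partial answers).**

1. If the program is universal and $I,O$ are the only variables of $G_0$, then no goal has a hidden variable.
2. If a derivation computes $t_\pi$, then $t_\pi$ is an instance of every $a_k$.

*Proof.* (1) Suppose that all variables of $G_k$ occur in $a_k$, and that $\theta$ unifies the selected atom $A$ with a head $H$. By universality, every variable of the instantiated body occurs in $\theta(H)=\theta(A)$. So every variable of $G_{k+1}$ occurs in $\theta(G_k)$, and hence in $\theta(a_k)$.

(2) All later partial answers are instances of $a_k$. They retain its function symbols, and they have equal subterms wherever $a_k$ repeats a variable. Both properties pass to the limit. ∎

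In a derivation that computes $t_\pi$, we therefore have
$$a_k=\big\langle\,[Y_1,\dots,Y_{i_k}\mid I'],\ [Z_1,\dots,Z_{o_k}\mid O']\,\big\rangle .$$
The *elements* $Y_u,Z_v$ and the *tails* $I',O'$ are variables. The elements of each list are distinct, and $Y_u=Z_v$ is possible only when $u=\pi(v)$.

**Definition 3.2 (Backlog and cost).** Position $v$ is *settled* at time $k$ if $Z_v$ and $Y_{\pi(v)}$ both exist and are the same variable. Let $s_k$ be the number of settled positions. The *backlog* at time $k$ is $i_k+o_k-2s_k$. The *cost* of the derivation is $\liminf_{k\to\infty}k/s_k$.

An *$(h,b)$-derivation* has at most $h$ hidden variables and backlog at most $b$ at every time.

Settled positions stay settled, and convergence gives $s_k\to\infty$. The cost ignores any finite amount of preparation. It also counts each step as one, however large the terms that the step unifies.

## 4 Lower Bound for SLD-Computations with Few Hidden Variables

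We first bound the time needed to deal with a single block. Only the hidden variables present when work on the block starts are counted.

**Lemma 4.1 (Block Lemma).** For every program $P$ there is $\gamma>0$ such that, for every sufficiently large $m$, all but at most $m^{m/2}$ permutations $\pi$ of $\{1,\dots,m\}$ have the following property. Take a derivation for $P$ that computes $t_\pi$, times $k<k'$ and a block $B$. Suppose that

- $G_k$ has at most $h$ hidden variables, where $h+1\le\gamma m$;
- neither list of $a_k$ reaches $B$;
- all but at most $m/50$ positions of $B$ are settled at time $k'$.

Then $k'-k\ge\gamma m\log\frac m{h+1}$.

*Proof sketch.* Appendix A.1 gives the full proof. We show that a short segment of the derivation yields a short description of $\pi$. Listing the clauses used is not enough, because $G_k$ may encode $\pi$ in the arrangement of its hidden variables, as in Example 2.1.

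We therefore form the graph of all terms unified during the segment, and arrange its vertices in levels by their distance from $G_k$ and $a_k$. A variable is bound only once, so the first $R$ levels beyond level 0 hold only $(h+2)2^{O(R)}$ vertices. For $R$ a small multiple of $\log(m/(h+1))$, most elements of $B$ lie deeper than that.

One of these $R$ levels contains at most a $1/R$ fraction of the nodes of the clauses used. We record which nodes are unified on that level. Together with the clauses and a little bookkeeping, this determines every unification on the deeper levels, with no further knowledge of $G_k$. Most of $\pi$ can then be read off. ∎

Since $m!\ge(m/e)^m$, the exceptional permutations form a vanishing fraction of all permutations. We can now state the main result.

**Theorem 4.1 (Lower bound).** For every program $P$ there is $\delta>0$ such that, for every sufficiently large $m$, all but at most $m^{m/2}$ permutations $\pi$ of $\{1,\dots,m\}$ have the following property. For all $0\le h<m$ and $b\ge2m$, every $(h,b)$-derivation for $P$ that computes $t_\pi$, from any initial goal, has cost at least $\delta f(m,h,b)$.

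*Proof sketch.* Cut the derivation into segments that each settle $\Theta(b)$ positions. The bound on the backlog forces each segment to start a block and nearly finish it, so Lemma 4.1 applies to every segment. See Appendix A.2. ∎

The theorem assumes neither universality nor observational productivity. It places no limit on the size of goals or on the number of their atoms.

## 5 Programs That Meet the Bound

To cover all $h$ and $b$ with one program, we use a small interpreter for instructions on seven stacks. Its atoms have the form `run(C,L,S1,…,S7,I,O)`. The list `C` holds the pending instructions, and `L` holds instructions to be repeated for ever. We abbreviate `S2,…,S7` by `Ss`.

**Definition 5.1 (The programs $U$ and $U^+$).** The program $U$ has the clauses

```
0. run([],L,S,Ss,[X|I],O)             ← run(L,L,[X|S],Ss,I,O)
1. run([in|C],L,S,Ss,[X|I],O)         ← run(C,L,[X|S],Ss,I,O)
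2. run([out|C],L,S,Ss,I,[X|O])        ← run(C,L,[X|S],Ss,I,O)
3. run([dup|C],L,[X|S],Ss,I,O)        ← run(C,L,[X,X|S],Ss,I,O)
4. run([pop|C],L,[X|S],Ss,I,O)        ← run(C,L,S,Ss,I,O)
5. run([pair|C],L,[X,Y|S],Ss,I,O)     ← run(C,L,[n(X,Y)|S],Ss,I,O)
6. run([split|C],L,[n(X,Y)|S],Ss,I,O) ← run(C,L,[X,Y|S],Ss,I,O)
7. run([eq|C],L,[X,X|S],Ss,I,O)       ← run(C,L,S,Ss,I,O)
```

For each pair of distinct stacks $i,j$, it also has a clause of the same form for an instruction that moves the top of stack $i$ onto stack $j$. The program $U^+$ consists of $U$ and

```
8. run([new|C],L,S,Ss,I,O)            ← run(C,L,[Z|S],Ss,I,O)
```

The program $U$ is universal, and `Z` is the only existential variable of $U^+$. Both programs are observationally productive, because every rewriting step lexicographically decreases the pair (size of the input argument, size of the first argument).

**Theorem 5.1 (Upper bound).** For every permutation $\pi$ of $\{1,\dots,m\}$ and all $0\le h<m$ and $b\ge 2m$, there are ground lists $C_0,L_0$ with the following property. The query
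$$\mathtt{run}(C_0,L_0,[\,],\dots,[\,],I,O)$$
has a unique maximal derivation for $U^+$, up to renaming. This is an $(h,b)$-derivation that computes $t_\pi$ at cost $O(f(m,h,b))$, with an absolute implied constant. For $h\le1$ it uses only clauses of $U$.

*Proof sketch.* The instructions combine Cases 1–3 of Section 2. See Appendix A.3. ∎

Taking $h=m-1$ and $b=2m$ in Theorem 5.1, and $h=0$ in Theorem 4.1, gives the consequence for program transformation. Lemma 3.1(1) justifies the latter choice.

**Corollary 5.1 (The cost of universality).** Consider queries whose only variables are $I$ and $O$. The program $U^+$ computes every $t_\pi$ at cost $O(1)$ with backlog at most $2m$. Every universal program, for large $m$ and almost all $\pi$, needs cost $\Omega((m/b)\log m)$ to compute $t_\pi$ with backlog at most $b\ge2m$.

Thus no universal replacement for $U^+$ keeps both cost and backlog within constant factors. This holds even if it introduces new symbols and re-encodes the ground part of the query. Theorem 4.1 also limits partial elimination.

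**Corollary 5.2 (Linearly many hidden variables are needed).** Fix a program and a constant $\kappa\ge 2$. For large $m$ and almost all $\pi$, every derivation that computes $t_\pi$ with cost at most $\kappa$ and backlog at most $\kappa m$ contains a goal with $\Omega(m)$ hidden variables.

## 6 Conclusions, Discussion, Related and Future Work

**Conclusions.** For almost all block permutations, we have determined up to constant factors how resolution steps, hidden variables and backlog can be exchanged. Transformation into universal form therefore cannot extend the productivity guarantee of Komendantskaya and Li without a loss of efficiency. The loss already occurs for an observationally productive program with one existential variable.

**Discussion.** Admitting existential variables that behave as in Example 1.2 does not help. Lemma 4.1 counts only the hidden variables present before a block is started. A server that finishes one block before starting the next, and has no hidden variables at those moments, needs $\Omega(m\log m)$ steps per block for almost all $\pi$. This is so however many temporary variables it uses in between.

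One can instead give a universal program an extra query variable as working storage. The storage then appears in the term computed at infinity, so the answer changes. Definition 3.1 counts its variables as hidden unless they occur in the two streams.

Two restrictions should be kept in mind. First, the backlog must be bounded, since $U$ itself has constant cost once $b\ge m\log m$. Second, the items are distinct variables, so the server has to treat them generically. We prove nothing about servers that need only handle streams of bits.

**Related Work.** The closest result is due to Pippenger (1997). He uses repeated application of a permutation to show that on-line computation on atomic symbols can take $\Omega(n\log n)$ steps in pure Lisp and $O(n)$ steps with mutation. The problem, and the idea of comparing the number of short computations with $m!$, are his. Bird, Jones and de Moor (1997) solve the problem in linear time by lazy evaluation. Their idea of transposing blocks into substreams underlies our upper bound.

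These two results correspond to the ends $h=0$ and $h\approx m$ of our trade-off, at $b=2m$. We know of no earlier tight bound between the ends, and of no treatment of the lower end that allows unrestricted unification and selection.

The intermediate range needs an argument specific to variables that are bound once. With $\sqrt m$ *reassignable* cells as buckets, two passes of radix sort along precomputed lists of bucket pointers permute a block in $O(m)$ steps. With $\sqrt m$ hidden variables and backlog $2m$, Theorem 4.1 requires $\Omega(m\log m)$ steps per block. The level argument of Lemma 4.1 captures this difference. Cutting a graph at a thin breadth-first level is a familiar device, used for example by Baker (1994).

Proietti and Pettorossi (1995) and Senni, Pettorossi and Proietti (2008) give methods for eliminating existential variables. Fu and Komendantskaya (2017) give a transformation that ensures observational productivity. Our bound does not depend on the method of transformation.

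**Future Work.** We do not know whether the same dependence on $h$ arises for some problem on ground streams over a finite alphabet. Our proof also gives no simple explicit family of hard permutations.

## References

Baader, F. and Snyder, W. 2001. Unification theory. In *Handbook of Automated Reasoning*, vol. I. Elsevier.

Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41(1), 153–180.

Bird, R., Jones, G. and de Moor, O. 1997. More haste, less speed: lazy versus eager evaluation. *Journal of Functional Programming* 7(5), 541–547.

Fu, P. and Komendantskaya, E. 2017. Operational semantics of resolution and productivity in Horn clause logic. *Formal Aspects of Computing* 29. arXiv:1604.04114.

Komendantskaya, E. and Li, Y. 2017. Productive corecursion in logic programming. *Theory and Practice of Logic Programming* 17(5–6). arXiv:1707.01541.

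Lloyd, J. W. 1987. *Foundations of Logic Programming*, 2nd ed. Springer.

Paterson, M. S. and Wegman, M. N. 1978. Linear unification. *Journal of Computer and System Sciences* 16(2), 158–167.

Pippenger, N. 1997. Pure versus impure Lisp. *ACM Transactions on Programming Languages and Systems* 19(2), 223–238.

Proietti, M. and Pettorossi, A. 1995. Unfolding–definition–folding, in this order, for avoiding unnecessary variables in logic programs. *Theoretical Computer Science* 142(1), 89–124.

Senni, V., Pettorossi, A. and Proietti, M. 2008. A folding algorithm for eliminating existential variables from constraint logic programs. In *Proceedings of ICLP 2008*. Springer.

van Emden, M. H. and Nait Abdallah, M. A. 1985. Top-down semantics of fair computations of logic programs. *Journal of Logic Programming* 2(1), 67–75.

## Appendix A: Full Proofs

In A.1 and A.2, the integer $c\ge2$ bounds both the number of clauses of $P$ and the number of symbol occurrences, including variables, in each clause. In particular, every symbol of $P$ has arity at most $c$. Predicate symbols are treated as function symbols.

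### A.1 Proof of Block Lemma 4.1

Put
$$\alpha=c\,6^c,\qquad \eta=\frac1{5(\log\alpha+2c)},\qquad \gamma=\min\Big\{\frac1{(300c)^2},\ \frac{\eta}{2\log c}\Big\}.$$
Take a segment that satisfies the three hypotheses, and write
$$t=k'-k,\qquad \ell=\log\frac m{h+1},\qquad R=\Big\lfloor\log_c\frac m{300(h+1)}\Big\rfloor .$$
The assumption $h+1\le\gamma m$ gives $\ell\ge2\log(300c)$. Hence
$$\log m\ \ge\ R\ \ge\ \frac{\ell-\log(300c)}{\log c}\ \ge\ \frac{\ell}{2\log c}\ \ge\ 1 .$$
Suppose that the conclusion fails, so that $t<\gamma m\ell$. Then
$$t\le\eta mR. \tag{1}$$
We construct a description from which $\pi$ can be recovered knowing only $P$ and $m$. We then show that there are at most $m^{m/2}$ such descriptions, over all choices of the derivation, $k$, $k'$, $B$ and $h$.

**1. The graph of the segment.** Represent $G_k$ and $a_k$ together by a graph. It has one *function node* for each occurrence of a function symbol and one *variable node* for each variable. A function node has ordered edges to its arguments. Call these nodes *old*.

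Represent the $t$ renamed clauses used in the segment in the same way, and call their nodes *new*. There are at most $ct$ new nodes. Every child of an old node is old.

Each step resolves an instance of an atom that belongs either to $G_k$ or to the body of an earlier clause of the segment. The step *links* the node of that atom to the head of its own clause. Let $\equiv$ be the least equivalence relation on nodes that contains the links and satisfies:

> (D) If two function nodes are equivalent, so are their corresponding children.

We use two standard facts (Paterson and Wegman 1978; Baader and Snyder 2001). First, composing successive mgus gives an mgu of the whole system of equations. Thus $\theta_{k'}\cdots\theta_{k+1}$ is an mgu of the equations given by the links.

Second, in a unifiable system, equivalent function nodes carry the same symbol, and the quotient graph by $\equiv$ represents the mgu. Precisely, label each class without a function node by a distinct variable. Then, up to one common renaming, the mgu sends the term at each node to the unfolding of its class.

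In particular, $a_{k'}$ is the unfolding of the class of the root of $a_k$. Every cell of its two lists therefore has a class, whose two children are the classes of its element and of the rest of the list. The class of an element contains no function node. Two elements are the same variable exactly when their classes coincide.

**2. Few classes lie close to the old nodes.** The *level* of a class is the length of a shortest directed path to it, in the quotient graph, from a class containing an old node. The level is $\infty$ if there is no such path. A node has the level of its class. Nodes of positive level are new, and the level of a child exceeds that of its parent by at most one.

Consider a class of level 0 that has a child of level 1. It contains no old function node, since otherwise all its children would have level 0. It therefore contains an old variable and a new function node. The elements of $a_k$ remain variables in $a_{k'}$, so this old variable is either hidden or one of the two tails.

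There are thus at most $h+2$ such classes. Each has at most $c$ children, as does every class of positive level. So the number of classes with level in $\{1,\dots,R\}$ is at most
$$(h+2)(c+c^2+\dots+c^R)\le2(h+2)c^R. \tag{2}$$

**3. Most elements of the block lie deeper.** Call a position $v\in B$ *good* if it is settled at time $k'$ and the class of its element has level greater than $R$. Let $\Gamma$ be the set of good positions.

Distinct settled positions have distinct element classes. Suppose that the element class of a settled $v\in B$ has level 0. It then contains an old variable. This variable cannot occur in $a_k$. If it did, it would be a tail or an element of an earlier block. Since $t_\pi$ is an instance of $a_{k'}$, the variable $X_{\pi(v)}$ would then equal an infinite list or a variable $X_u$ of an earlier block, which is false.

So the old variable is hidden, and there are at most $h$ such positions. By (2), the number of settled positions of $B$ that are not good is at most
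$$h+2(h+2)c^R\le6(h+1)c^R\le m/50 .$$
Adding the unsettled positions gives
$$|B\setminus\Gamma|\le m/25. \tag{3}$$
For $v\in\Gamma$, the classes of output cell $v$ and input cell $\pi(v)$ each have a child of level greater than $R$. Both therefore have level at least $R$.

**4. The description.** Choose $r\in\{1,\dots,R\}$ such that at most $ct/R$ nodes have level $r$. By (1), this is at most $c\eta m$ nodes. The description has five parts.

(a) *The steps, as a forest.* A step that resolves an atom of $G_k$ is a root. Any other step is a child of the step that introduced its atom, and children are ordered as in the clause body. List the steps in preorder, taking the roots in any order. For each step, record its clause and which of its body atoms are resolved within the segment. This determines the new nodes, a numbering of them, and all links between new nodes.

(b) For each new node, whether its level is below $r$, equal to $r$, or above $r$.

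(c) For each node of level $r$, the number of the first node in its class.

(d) The sets $\Gamma$ and $\pi(\Gamma)$, and the values of $\pi$ on $B\setminus\Gamma$, all as offsets within $B$.

(e) For each maximal interval of $\Gamma$, the number of a node in the class of its first output cell. For each maximal interval of $\pi(\Gamma)$, the same for its first input cell. These nodes are new by step 3.

**5. Parts (a)–(c) determine $\equiv$ on the nodes of level at least $r$.** Let $\approx$ be the least equivalence relation on these nodes such that:

- it contains $\equiv$ on the nodes of level $r$;
- it contains every link between nodes of level above $r$;
- if $u\approx u'$ are function nodes and a pair of their corresponding children have level above $r$, then those children are related by $\approx$.

Parts (a)–(c) determine $\approx$. The restriction of $\equiv$ satisfies the three conditions, so $\approx$ is contained in $\equiv$.

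For the converse, let $\equiv'$ be the union of $\equiv$ on the nodes of level at most $r$ and $\approx$ on the nodes of level above $r$. This is an equivalence relation contained in $\equiv$. The two ends of a link have the same level, so $\equiv'$ contains every link.

To check (D), let $u\equiv'u'$ be function nodes with corresponding children $w,w'$. Then $w\equiv w'$, so $w$ and $w'$ have a common level. If this level is at most $r$, then $w\equiv'w'$ by definition. Otherwise $u$ and $u'$ have level at least $r$, and so $u\approx u'$. The third condition then gives $w\approx w'$, and again $w\equiv'w'$.

By minimality of $\equiv$, the relations $\equiv$ and $\equiv'$ coincide. Hence $\approx$ is the restriction of $\equiv$, as claimed.

**6. Recovering $\pi$.** By steps 3 and 5, we know $\equiv$ on the classes of all output cells in $\Gamma$, all input cells in $\pi(\Gamma)$, and their elements.

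Part (e) identifies the class of the first cell of each interval. Choose a function node in this class. Its first child identifies the class of the element. If the interval continues, its second child identifies the class of the next cell. Repeating this, we find the element classes at all output positions in $\Gamma$ and all input positions in $\pi(\Gamma)$.

For $v\in\Gamma$, the position $\pi(v)$ is the unique input position with the same element class as output position $v$. Part (d) supplies the remaining values of $\pi$. This procedure uses only $P$, $m$ and the description.

**7. Counting descriptions.** By (1), $t\le\eta m\log m$, so there are at most $ct\le m^2$ new nodes.

- Parts (a) and (b) form a word of length $t$ over at most $c\cdot2^c\cdot3^c=\alpha$ letters. Over all admissible $t$, there are at most $2m^{\eta m\log\alpha}$ such words.
- Part (c) then has at most $m^{2c\eta m}$ values.
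- By (3), part (d) has at most $4^m m^{m/25}$ values.
- By (3), part (e) names at most $2(m/25+1)$ nodes, so it has at most $m^{4m/25+4}$ values.

Since $\eta(\log\alpha+2c)=1/5$, the number of descriptions is at most
$$2\cdot4^m\cdot m^4\cdot m^{2m/5}.$$
This is at most $m^{m/2}$ for all sufficiently large $m$. Every permutation that violates the property in the lemma has a description, and each description determines its permutation. ∎

### A.2 Proof of Theorem 4.1 (Lower Bound)

Let $m\ge c+2$ be large enough for Lemma 4.1, and let $\pi$ have the property stated there. Take an $(h,b)$-derivation that computes $t_\pi$.

Each step introduces at most $c$ variables, and distinct settled positions hold distinct variables. Hence $s_k\le ck+O(1)$, and the cost is at least $1/c$. If $h+1>\gamma m$, then $f(m,h,b)\le1+\log(1/\gamma)$, and this bound suffices. Assume from now on that $h+1\le\gamma m$.

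*One step settles few positions.* The term $a_k$ has at most $i_k+o_k-s_k+2\le s_k+b+2$ variables. Every variable of $a_{k+1}$ occurs in $a_k$, is hidden in $G_k$, or belongs to the clause used. Since $h+c+2\le2m\le b$, we obtain
$$s_{k+1}\le s_k+b+2+h+c\le s_k+2b. \tag{4}$$

*Settling $52b$ positions takes many steps.* Given $k$, let $k'$ be the first time with $s_{k'}\ge s_k+52b$. By (4), $s_{k'}\le s_k+54b$.

At time $k$, both lists have length at most $s_k+b$. At time $k'$, the output list has length at least $s_k+52b$, and at most $b$ of its positions are unsettled. The positions $v$ with $s_k+b<v\le s_k+52b$ include at least
$$51b/m-2\ \ge\ 50b/m$$
whole blocks. One of these blocks has at most $m/50$ unsettled positions at time $k'$, and neither list reaches it at time $k$. Lemma 4.1 gives
$$k'-k\ge\gamma m\log\frac m{h+1}.$$

Cut the whole derivation into consecutive segments of this kind. Each has at least this many steps and settles at most $54b$ positions. The cost is therefore at least
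$$\max\Big\{\frac1c,\ \frac{\gamma}{54}\cdot\frac mb\log\frac m{h+1}\Big\}.$$
This is at least $\delta f(m,h,b)$ for a constant $\delta>0$ that depends only on $P$. ∎

### A.3 Proof of Theorem 5.1 (Upper Bound)

Every goal consists of one atom, and its ground first argument determines the clause. So the maximal derivation is unique, and it is fair if it is infinite. It remains to choose the instructions.

Stack 1 is the work stack, stacks 2–5 hold data, and stacks 6 and 7 are spare. With the spare stacks we can traverse a data stack, replace each entry, and restore the order, using $O(1)$ moves per entry. No tests are needed, since all stack heights and term shapes below are known from $\pi$, $h$ and $b$.

Put $K=\lfloor b/(2m)\rfloor$ and $g=\max\{1,h-1\}$. Divide $\{1,\dots,m\}$ into $g$ non-empty intervals, called *groups*, each of size at most $\lceil m/g\rceil$. Suppose first that $h\ge2$.

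**Preparation.** The list $C_0$ executes `new` $g$ times, creating channels $V_1,\dots,V_g$. Using `dup` and moves, it establishes the following invariant.

> Stack 4 holds distinct hidden variables $V_1,\dots,V_g$. Stack 5 has $m$ entries, and its $v$-th entry is $V_i$, where group $i$ contains $\pi(v)$. The other stacks are empty, and the backlog is zero.

**One round.** A round consists of clause 0, which acts as the first `in`, followed by the list $L_0$. It has three phases.

1. Use `in` to create the next $K$ blocks of the input list. Maintain $m$ *columns* on stack 2. Column $u$ collects the elements at offset $u$ in these blocks, and each further element is attached with `pair`. Using `out`, build $m$ output columns of the same shape on stack 3. This takes $O(Km)$ steps.

2. For each group $i$, remove its input columns from stack 2 and combine them with `pair` into a balanced binary tree $T_i$. Apply `split` to the entry $V_i$ of stack 4, which binds $V_i$ to $\mathtt n(W,V_i')$ with fresh $W$ and $V_i'$. Use `eq` to bind $W$ to $T_i$, and keep $V_i'$ as the new entry of stack 4. This takes $O(m)$ steps in total.

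3. For $v=1,\dots,m$, the $v$-th entry of stack 5 has now become $\mathtt n(T_i,V_i')$, where group $i$ contains $\pi(v)$. Split it and keep $V_i'$ as the new entry. Descend in $T_i$ to input column $\pi(v)$ using `split`, `pop` and moves. Remove output column $v$ from stack 3, and unify the two columns with `eq`. This takes $O(1+\log(m/g))$ steps for each $v$.

Each unification in phase 3 is between columns of the same shape over distinct variables. It therefore succeeds, and it settles offset $v$ in all $K$ blocks. After the round, the invariant holds with $V_i'$ in place of $V_i$, so the same list $L_0$ serves for the next round.

The only hidden variables are the $g$ current channels and, during phase 2, at most one variable $W$. Their number is at most $g+1=h$.

For $h\le1$, take $C_0=[\,]$ and use no channels. Phase 2 builds a single tree and stores it on stack 4. Phase 3 takes a copy with `dup` for each $v$, and discards the tree at the end. Clause 8 is never used, so there are no hidden variables by Lemma 3.1(1).

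In both cases a round creates $2Km$ cells and matches them all, so the backlog never exceeds $2Km\le b$. The elements of a finished round no longer occur in the goal, so later mgus leave them unchanged. The partial answers thus converge to a variant of $t_\pi$.

Finally, a round settles $Km$ positions in $O(Km+m\log(m/g))$ steps. Since $K\ge b/(4m)$ and $g\ge(h+1)/3$, the cost is
$$O\Big(1+\frac1K\log\frac mg\Big)=O\Big(1+\frac mb\log\frac m{h+1}\Big).\qquad∎$$
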